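# A Short Proof of the Robust-Consistent Bound for Ski Rental with Distributional Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

The ski rental problem asks when to stop paying rent and make a one-time purchase, without knowing how long the need will last. Kim and Fan (2026) study it when a possibly wrong distribution of the duration is given as advice. Their main guarantee bounds the expected competitive ratio of their *Clamp Policy* by the smaller of a robust term and a consistent term.

In the *deterministic setting*, we prove this guarantee in two paragraphs, with no auxiliary lemmas and no distinction between early and late buying. One chain of inequalities gives the robust term, and one mean-zero test function gives the consistent term. The argument also yields a stronger, two-sided estimate that can hold with equality.

In the *randomized setting*, we give short proofs of their optimality theorems, replacing the exchange arguments by a comparison of distribution functions.

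## 1 Introduction

Ski rental is the basic rent-or-buy problem of online computation. As the purchase price grows, the best competitive ratio without advice tends to $2$ for deterministic algorithms (Karlin et al., 1988) and to $e/(e-1)$ for randomized ones (Karlin et al., 1990). A prediction can lower the cost, but an algorithm that follows it needs protection in case it is wrong.

Kim and Fan (2026) take the prediction to be a whole distribution. Their Clamp Policy computes the best buying day for that distribution and moves it into a safe interval. Their Robust-Consistent Bound (Theorem 4.4 there) says that the resulting ratio is always bounded, and that it exceeds the predicted ratio only slightly when the Wasserstein error is small. This paper gives a simpler proof of that theorem.

### 1.1 Contributions and Overview

First, we prove the Robust-Consistent Bound from the definitions (Theorem 3.2; the whole proof is Appendix A.1). The original proof, the only earlier one we know, is already elementary. We shorten both of its halves.

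- **Robustness.** The original uses a lemma with five cases, according to the order of the duration $d$, the buying day $t$ and the price $b$. Applying the lemma takes two more cases. We replace all of these by one chain of inequalities through the ramp $\min\{d/t,1\}$.
- **Consistency.** The original estimates the numerator and the denominator separately, each by the easy direction of Kantorovich–Rubinstein duality. We average a single function over a coupling.

Second, the shorter proof gives more. It bounds the difference between the true and predicted ratios in both directions. When the clamp parameter is at least $1/(b-1)$, it removes the denominator from the consistent term and gives the optimal constant. The same test function handles total variation error.

Third, we reprove the optimality theorems for randomized policies (Theorems 5.2, 5.3 and C.1 there). The original proofs shift probability mass between days and recheck the constraints after each shift. Ours compare each robust policy with one explicit sequence. This part is independent of the first two.

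### 1.2 Related Work

Purohit et al. (2018) introduced the buying days $\lceil\lambda b\rceil$ and $\lceil b/\lambda\rceil$ for point predictions and proved robustness $1+1/\lambda$. Matching lower bounds on robustness-consistency trade-offs appear in Wei and Zhang (2020). It is standard that thresholds between $\lambda b$ and $b/\lambda$ are robust; Angelopoulos et al. (2025) record the continuous version. Li et al. (2025) construct randomized policies that are optimal for each individual point prediction, using perturbation and primal-dual arguments.

**Distributional Predictions.** Besbes et al. (2022) study ski rental when a bound on the distributional error is known. Cui and Dinitz (2026) drop that assumption. They argue directly with transport plans, and they also gain robustness by moving the buying day toward $b$. Both papers compare against the best policy for the true distribution, whereas the benchmark here is the optimum in hindsight.

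Several of our ingredients are borrowed. The policy, the reduction of robustness to a pointwise bound, and the Lipschitz constants of the two costs are from Kim and Fan (2026). Replacing a ratio by a weighted difference is the parametric method of fractional programming (Jagannathan, 1966; Dinkelbach, 1967). In the randomized part, the geometric envelope, its capped version, the maximal continuation and the reduction to one parameter all occur in Kim and Fan's proof of their Theorem C.1. Our observation is that these tools make the exchange arguments unnecessary.

### 1.3 Organization

Section 2 fixes the model. Section 3 states the main theorem and its consequences, and Section 4 treats randomized policies. The proofs are in Appendices A and B.

## 2 Preliminaries and Problem Setup

### 2.1 The Ski Rental Problem

Renting costs $1$ per day and buying costs $b>1$. The season lasts $d\in\mathbb N=\{1,2,\dots\}$ days. The policy that buys on day $t$ and the offline optimum pay, respectively,

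$$
C_t(d)=\begin{cases}d,&d<t,\\ b+t-1,&d\ge t,\end{cases}
\qquad\qquad
\mathrm{OPT}(d)=\min\{d,b\}.
$$

### 2.2 Distributional Predictions

The duration has an unknown distribution $p$ on $\mathbb N$, and the algorithm receives a prediction $\hat p$. The error is the $1$-Wasserstein distance

$$
\eta=W_1(p,\hat p)=\inf\mathbb E|D-\hat D|,
$$

where the infimum is over all couplings of $D\sim p$ and $\hat D\sim\hat p$. The supports may be infinite.

### 2.3 Performance Metrics

For a distribution $q$, write

$$
f_q(t)=\mathbb E_q[C_t],\qquad
\mathrm{OPT}(q)=\mathbb E_q[\mathrm{OPT}]\ge1,\qquad
\rho_q(t)=\frac{f_q(t)}{\mathrm{OPT}(q)}.
$$

Thus $\rho_q(t)$ is the expected competitive ratio of threshold $t$ under $q$. The relative prediction error is $\theta=\eta/\mathrm{OPT}(\hat p)$.

## 3 Robustness under Distributional Shift

### 3.1 The Clamp Policy

Fix $\lambda\in(0,1)$, and let $t^*_{\hat p}\in\mathbb N\cup\{\infty\}$ minimize $f_{\hat p}$.

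**Definition 3.1 (Clamp Policy; Kim and Fan, 2026).** The policy buys on day

$$
\tilde t=\min\bigl\{\max\{t^*_{\hat p},\lceil\lambda b\rceil\},\ \lfloor b/\lambda\rfloor\bigr\}.
$$

Its expected competitive ratio is $\mathrm{CR}(p)=\rho_p(\tilde t)$.

We take the clamping interval to be nonempty, so that $\lambda b\le\tilde t\le b/\lambda$. This is automatic for integer $b$, and the original proof uses it too. Only the robust term needs it, and that term can fail without it: $b=3/2$ and $\lambda=9/10$ give $\tilde t=1$, whose ratio on a one-day season is $3/2>13/9=1+1/\lambda-1/b$.

### 3.2 Case Study: $\lambda=1/2$

Let $b\ge3$ be an integer, and let $\hat p$ put mass $1/2$ on each of the durations $1$ and $b$. The earliest optimal threshold is $b+1$, which the clamp leaves unchanged. It has $\rho_{\hat p}(\tilde t)=1$.

Obtain $p$ by moving mass $\varepsilon\le1/2$ from $b$ to $b+1$, so that $\eta=\varepsilon$. The policy's expected cost rises by $b\varepsilon$, and the offline cost does not change. Hence

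$$
\mathrm{CR}(p)=\rho_{\hat p}(\tilde t)+b\theta .
$$

Corollary 3.3 shows that, for these parameters, no error of the same relative size does more harm.

### 3.3 Robust-Consistent Guarantee

Inequality (1) below is Theorem 4.4 of Kim and Fan (2026). Inequality (2) is the stronger form that our proof produces.

**Theorem 3.2 (Robust-Consistent Bound).** *If $\theta<1$, then*

$$
\mathrm{CR}(p)\le\min\left\{1+\frac1\lambda-\frac1b,\ \ \frac{\rho_{\hat p}(\tilde t)+b\theta}{1-\theta}\right\}.\tag{1}
$$

*Moreover, for every $\theta$, the first bound holds and*

$$
\bigl|\mathrm{CR}(p)-\rho_{\hat p}(\tilde t)\bigr|\le\max\{b,\mathrm{CR}(p)\}\,\theta.\tag{2}
$$

**Corollary 3.3 (Sharp Consistency).** *For all $p$ and $\hat p$,*

$$
\bigl|\mathrm{CR}(p)-\rho_{\hat p}(\tilde t)\bigr|\le\max\{b,\,1+1/\lambda\}\,\theta .
$$

*In particular, $\mathrm{CR}(p)\to\rho_{\hat p}(\tilde t)$ as $\eta\to0$. If $\lambda\ge1/(b-1)$, the right side is $b\theta$, which the example of Section 3.2 attains.*

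**Remark 3.4 (Alternative Metric).** Let $\tau=\frac12\|p-\hat p\|_1/\mathrm{OPT}(\hat p)$. If $b\tau<1$, the same test function gives

$$
\mathrm{CR}(p)\le\frac{\rho_{\hat p}(\tilde t)+(b+\tilde t-1)\tau}{1-b\tau}.
$$

This is the total variation bound in Remark 4.6 of Kim and Fan (2026).

## 4 Randomized Algorithms

In this section $b\ge2$ is an integer and $R>1$. A policy is a random buying day $Z$, which we identify with its distribution function $F$. It is *$R$-robust* if $\mathbb E[C_Z(x)]\le R\min\{x,b\}$ for all $x\in\mathbb N$. We assume that an $R$-robust policy exists, since otherwise there is nothing to optimize.

### 4.1 Equivalent Conditions for Robustness

For any real sequence $F$ with $F(0)=0$, define

$$
A_F(x)=x+(b-1)F(x)-\sum_{u<x}F(u).\tag{3}
$$

Its increments are

$$
A_F(x)-A_F(x-1)=1+(b-1)F(x)-bF(x-1).\tag{4}
$$

For a policy, (4) equals $\mathbb P[Z>x]+b\,\mathbb P[Z=x]$, the expected payment on day $x$. So $A_F(x)=\mathbb E[C_Z(x)]$, which increases to $b-1+\mathbb EZ$ by monotone convergence. The policy is therefore $R$-robust exactly when

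$$
A_F(x)\le Rx\ \text{ for all }x,\qquad\text{and}\qquad b-1+\mathbb EZ\le Rb.\tag{5}
$$

**Lemma 4.1 (Comparison and Capping).** *Let $F$ and $U$ be real sequences with $F(0)=U(0)=0$.*

1. *If $F\le U$ on $\{0,\dots,y\}$ and $A_F(x)\le A_U(x)$ for all $x>y$, then $F\le U$ everywhere.*
2. *If $U$ is nondecreasing and $A_U(x)\le Rx$ for all $x$, then the same is true of $\min\{U,s\}$ for every $s\in[0,1]$.*

### 4.2 Optimization of the Stopping Distribution

Put $\gamma=b/(b-1)$ and

$$
G(x)=(R-1)(\gamma^x-1),\qquad G_s=\min\{G,s\},\qquad
n=\left\lceil\frac{\ln(R/(R-1))}{\ln\gamma}\right\rceil .
$$

Then $n$ is the first day on which $G\ge1$. By (4), $A_G(x)=Rx$ for all $x$.

**Theorem 4.2 (Geometric Policy).** *The policy $G_1$ is $R$-robust, and every $R$-robust policy satisfies $F\le G_1$. Consequently, $G_1$ minimizes $\mathbb E[g(Z)]$ among $R$-robust policies whenever $g(1)\le\dots\le g(n)$ and $g(t)\ge g(n)$ for all $t>n$.*

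Taking $g$ nondecreasing gives Theorem 5.2 of Kim and Fan (2026). Their Theorem 5.3 assumes, for some integer $y$ with $y+1-b\ge n$, that $g$ is nondecreasing up to $y$ and that $g(t)\ge g(y+1-b)$ for $t>y$. This also implies our hypothesis.

The last result minimizes $A_F(y)$, the expected cost when the season lasts exactly $y$ days. For $s\in[0,1]$, let

$$
\Phi(s)=\sum_{x=1}^yG_s(x),\qquad J(s)=y+bs-\Phi(s).
$$

**Theorem 4.3 (One-Hot Objective; Kim and Fan, 2026, Theorem C.1).** *The minimum of $A_F(y)$ over $R$-robust policies is $J(s^*)$, where $s^*$ and an optimal policy are as follows.*

1. *If $1\le y<b$, let $U_s=G_s$ on $\{0,\dots,y\}$ and*
$$
U_s(x)=\gamma^{x-y-1}\,\frac{(R-1)(y+1)+\Phi(s)}{b-1}+G(x-y-1)\qquad(x>y).
$$
*Then $s^*$ is the least $s\in[0,1]$ with $U_s(b)\ge1$, and $\min\{U_{s^*},1\}$ is optimal.*

2. *If $y\ge b$, let $s_0=\min\{G(y-b+1),1\}$. Then $s^*$ is the least $s\in[s_0,1]$ with $\Phi(s)\ge y-(R-1)b$. The policy equal to $G_{s^*}$ through day $y$, and to $1$ afterwards, is optimal.*

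## 5 Conclusion

The Robust-Consistent Bound follows from one pointwise inequality and one mean-zero test function. Treating the numerator and the denominator together also sharpens its dependence on the prediction error. For randomized policies, the geometric and one-hot optimality theorems follow from a single comparison principle.

## A Proofs of Theoretical Results in Section 3

Write $t=\tilde t$, $c=\mathrm{CR}(p)$ and $\rho=\rho_{\hat p}(\tilde t)$.

### A.1 Proof of Theorem 3.2 (Robust-Consistent Bound)

**1. Robustness.** Let $m=\min\{t,b\}$. For every $d$,

$$
C_t(d)\ \le\ (b+t-1)\min\Bigl\{\frac dt,\,1\Bigr\}\ \le\ \frac{b+t-1}{m}\,\min\{d,b\}.
$$

The first step is an equality for $d\ge t$, and otherwise says $t\le b+t-1$. The second uses $d/t\le d/m$ and $1\le b/m$. Taking expectations under $p$ and using $\lambda b\le t\le b/\lambda$, we get

$$
c\ \le\ \frac{b+t-1}{m}\ =\ 1+\frac{\max\{t,b\}}{m}-\frac1m\ \le\ 1+\frac1\lambda-\frac1b .
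$$

**2. Consistency.** The bounded function $h(d)=c\,\mathrm{OPT}(d)-C_t(d)$ has mean $0$ under $p$ and mean $(c-\rho)\,\mathrm{OPT}(\hat p)$ under $\hat p$. One more day adds between $0$ and $c$ to $c\,\mathrm{OPT}$, and adds $0$, $1$ or $b$ to $C_t$. So it changes $h$ by at most $\max\{b,c\}$. For every coupling of $D\sim p$ and $\hat D\sim\hat p$, therefore,

$$
|c-\rho|\,\mathrm{OPT}(\hat p)=\bigl|\mathbb E[h(\hat D)-h(D)]\bigr|\le\max\{b,c\}\,\mathbb E|D-\hat D| .
$$

Taking the infimum gives (2). In particular $c\le\rho+(b+c)\theta$, which for $\theta<1$ is the second bound in (1). ∎

### A.2 Proof of Corollary 3.3

Insert $c\le1+1/\lambda$ into (2). The limit follows from $\theta\le\eta$, and $1+1/\lambda\le b$ is equivalent to $\lambda\ge1/(b-1)$. ∎

### A.3 Proof of Remark 3.4 (Alternative Metric)

The function $h$ takes values in $[-(b+t-1),\,cb]$. If $a$ is the midpoint of this interval, then

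$$
(c-\rho)\,\mathrm{OPT}(\hat p)=\sum_d\bigl(\hat p(d)-p(d)\bigr)\bigl(h(d)-a\bigr)\le\tfrac12\|p-\hat p\|_1\,(cb+b+t-1).
$$

Divide by $\mathrm{OPT}(\hat p)$ and solve for $c$. ∎

## B Proofs of Theoretical Results in Section 4

### B.1 Proof of Lemma 4.1 (Comparison and Capping)

**Comparison.** At a first $x$ with $F(x)>U(x)$ we would have $x>y$, and (3) would give $A_F(x)>A_U(x)$.

**Capping.** Let $V=\min\{U,s\}$. Up to and including the first $x$ with $U(x)\ge s$, formula (3) gives $A_V\le A_U$. After that, each increment (4) of $A_V$ equals $1-s\le R$. If there is no such $x$, then $V=U$. ∎

### B.2 Proof of Theorem 4.2 (Geometric Policy)

Let $Z\sim F$ be $R$-robust, and let $Z^*\sim G_1$. Since $A_F(x)\le Rx=A_G(x)$, comparison with $y=0$ gives $F\le G$. Hence $F\le G_1$, and so $\mathbb EZ^*\le\mathbb EZ$. Thus $G_1$ inherits the second condition of (5) from $F$. It satisfies the first by capping.

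For $g$ as in the statement,

$$
\mathbb E[g(Z)]\ \ge\ \mathbb E[g(\min\{Z,n\})]\ =\ g(n)-\sum_{x=1}^{n-1}\bigl(g(x+1)-g(x)\bigr)F(x).
$$

Replacing $F$ by $G_1$ cannot increase the right side, and turns it into $\mathbb E[g(Z^*)]$ because $Z^*\le n$. ∎

### B.3 Proof of Theorem 4.3 (One-Hot Objective)

Let $Z\sim F$ be $R$-robust, and put $s=F(y)$. By Theorem 4.2, $F\le G_s$ through day $y$, so (3) gives

$$
A_F(y)\ge J(s).
$$

Conversely, for any $r\in[0,1]$, a policy that agrees with $G_r$ through day $y$ costs at most $J(r)$ at $y$. The function $J$ is continuous and piecewise linear, with right derivative

$$
J'(r)=b-\#\{1\le x\le y:G(x)>r\}.\tag{6}
$$

We also note that $\min\{Z,b\}$ is $R$-robust. Its expected cost equals that of $Z$ for $x<b$, and never exceeds $b-1+\mathbb EZ\le Rb$.

**Case 1: $y<b$.** By (6), $J$ is increasing. For every $r$ we have $A_{U_r}(x)=Rx$ for all $x>y$, by (3) at $x=y+1$ and by (4) afterwards. Comparing the distribution function of $\min\{Z,b\}$ with $U_s$ gives $U_s(b)\ge1$. So $s^*$ exists by continuity, $s\ge s^*$, and $A_F(y)\ge J(s^*)$.

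It remains to show that the proposed optimizer is an $R$-robust policy. Let $U=U_{s^*}$. Capping $G$ gives $A_U(x)\le Rx$ for $x\le y$. The increment (4) of $A_U$ at $y+1$ is therefore at least $R$, which forces $U(y+1)\ge U(y)$. Hence $U$ is nondecreasing. By capping, $\min\{U,1\}$ is a policy of cost at most $Rx$ for all $x$. It buys by day $b$, so its cost is constant from day $b$ on, and it is $R$-robust.

**Case 2: $y\ge b$.** By (5),

$$
Rb\ \ge\ b-1+\mathbb EZ\ =\ b+\sum_{x\ge1}\bigl(1-F(x)\bigr)\ \ge\ b+y-\Phi(s).
$$

So $s$ lies in $I=\{r\in[0,1]:\Phi(r)\ge y-(R-1)b\}$, a closed interval with right endpoint $1$.

Conversely, for $r\in I$, take the policy equal to $G_r$ through day $y$ and to $1$ afterwards. Its cost is at most $Rx$ for $x\le b$ by capping, and never exceeds $b+y-\Phi(r)\le Rb$. It is therefore $R$-robust, and the optimal value is $\min_IJ$. By (6), $J$ is nonincreasing on $[0,s_0]$ and increasing on $[s_0,1]$. So the minimum is attained at $\max\{s_0,\min I\}=s^*$. ∎

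**Agreement with the original notation.** Theorem 4.2 applied to $\min\{Z,b\}$ gives $G(b)\ge1$. For $y\ge b$, it follows that $\Phi(s)=(y-b)s+\sum_{x=1}^bG_s(x)$, which is nonnegative and strictly increasing on $[0,1]$. Thus $\Phi$, $s_0$ and $s^*$ are Kim and Fan's $\Phi_y$, $p_{\mathrm{cheap}}$ and $p^\star$. For $y<b$, our $\Phi(s)$ and $U_s(b)$ are their $S_y(s)$ and $\Lambda_y(s)$.
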